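# Phase Transition in the Gain from Withholding Data in Budget-Constrained Shapley-Fair Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a single party can gain by withholding data under the scheme of Nguyen, Low, and Jaillet (2022), which trades off monetary payoffs against model rewards when parties have budgets. Without budget constraints, withholding never pays. With them, for $n$ parties and any monotone value function, it multiplies a party's total reward by at most $(1/2+o(1))\sqrt n$, up to an additive $7V$, where $V$ is the value of the best model. This factor is attained.

The worst case has a phase transition. Suppose that no party attains more than $V/2$ alone, and that the party's honest revenue is at most $1+s$ times the lowest price of the best model, where $-1/150\le s\le1$. For large $n$, its largest possible revenue after withholding is of order $V/|s|$ below a window of width $n^{-1/3}$ around $s=0$. It is of order $n^{1/3}V$ inside the window and $\sqrt{ns}\,V$ above it.

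We also consider every balanced, individually rational scheme that respects budgets, uses the unconstrained Shapley-fair allocation when it is affordable, and never rewards understating a budget. If its models are always at least as good as those of Nguyen et al., it cannot improve the factor $(1/2+o(1))\sqrt n$. If it deters withholding entirely and $n\ge3$, it cannot guarantee any positive fraction of their model rewards.

## 1 Introduction

In collaborative *machine learning* (ML), data owners called *parties* pool their datasets to train a better model. A reward allocation scheme should give them a reason to bring their data. Rewards equal to the Shapley value do so, because the Shapley value is monotone in a party's marginal contributions [16]. Monotonicity in contributed data is likewise an explicit requirement for model rewards in [15].

Nguyen, Low, and Jaillet [11] allow both monetary payoffs and model rewards. Each party buys its model from the others at prices given by *conditional Shapley values*. When budgets are limited, a linear program (LP) scales down the purchases of the parties that cannot pay. We call this the *LP scheme*. With unlimited budgets, a party's total reward is $n$ times its Shapley value, so withholding data never helps. With limited budgets, a party's data also determines how much its customers earn, and hence how much they can spend.

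Existing works on manipulation fall into 2 groups. The first concerns data sharing. Replication and false names are studied in [4, 8], and in [11] for unlimited budgets. Exchanges without money are studied in [1, 7]. The closest work is [14], which proves that semivalue rewards are truthful in expectation for Bayesian models. It observes that a scaling factor depending on the submitted data obstructs the proof, and so fixes the factor in advance. The scaling factors of the LP scheme depend on the submitted data.

The second group concerns markets. It is classical that a trader can profit from destroying or hiding part of an endowment [3, 13], and the *incentive ratio* [5] measures multiplicative gains from manipulation. The LP of [11] has the form of the clearing problem of Eisenberg and Noe [6], and in such networks a bank can profit from cancelling a claim when default is costly [9]. These results do not cover withholding data, which changes the prices between all pairs of parties at once.

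To our knowledge, 2 questions have not been addressed. **First**, how much can withholding gain under the LP scheme, and which parties can gain a lot? **Second**, can another scheme do better without giving worse models? We answer both for a single withholding party and monotone value functions.

In Sec. 3, we show that withholding multiplies the total reward by at most $\frac12\sqrt n+O(n^{1/4})$, up to an additive term of 7 times the value of the best model. An example attains the leading constant without changing the value of the best model.

In Sec. 4, we relate the gain to the party's honest revenue. When no party attains more than half of the total value alone, we prove matching bounds in 3 regimes around a break-even point. The critical regime has width of order $n^{-1/3}$ and allows a revenue of order $n^{1/3}$ models.

In Sec. 5, we consider all balanced, individually rational extensions of the unconstrained allocation that respect budgets and do not reward understating them. Among those whose models are at least as good, the LP scheme already has the best leading constant. We also show that for $n\ge3$, one can have any 2, but not all 3, of the following: no gain from hiding data, no gain from hiding money, and models as good as those of the LP scheme.

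## 2 Background

Let $N$ be a set of $n\ge2$ parties. We write $j$ for $\{j\}$, and for a vector $x$ we write $x(C)\triangleq\sum_{j\in C}x_j$ and $|x|\triangleq x(N)$. A *value function* $v$ is a monotone set function on $N$ with $v(\emptyset)=0$. Let
$$V\triangleq v(N),\qquad c_j\triangleq V-v(j),\qquad c\triangleq\min_j c_j,\qquad \Delta_v(j|C)\triangleq v(C\cup j)-v(C).$$
The Shapley value $\varphi_j(v)$ is the expected marginal contribution of $j$ in a uniformly random order of $N$. For $l\ne j$, the conditional Shapley value is the same expectation given that $l$ comes first:
$$\varphi_{j|l}(v)\triangleq\frac1{n-1}\sum_{C\subseteq N\setminus\{j,l\}}\binom{n-2}{|C|}^{-1}\Delta_v(j|C\cup l).\tag{1}$$
It is the *flow* from $l$ to $j$ when $l$ buys the best model. By [11, Eqs. (4) and (6)],
$$\sum_{j\ne l}\varphi_{j|l}(v)=c_l,\qquad v(j)+\sum_{l\ne j}\varphi_{j|l}(v)=n\varphi_j(v).\tag{2}$$
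Thus $c_l$ is the price of the best model for party $l$.

**LP scheme.** Party $j$ has a budget $b_j\ge0$. If each party $l$ buys a fraction $x_l\in[0,1]$ of its possible improvement, the revenue of $j$ is
$$R_j(x,v)\triangleq\sum_{l\ne j}x_l\varphi_{j|l}(v).$$
Call $x\in[0,1]^N$ *feasible* if $x_jc_j-R_j(x,v)\le b_j$ for all $j$. The LP in [11, Lemma 4.1] maximizes $\sum_jx_jc_j$ over feasible vectors. We take this LP as the definition of the scheme. For its solution $\lambda$, the payoff, model reward, and total reward of $j$ are
$$p_j\triangleq R_j(\lambda,v)-\lambda_jc_j,\qquad r_j\triangleq v(j)+\lambda_jc_j,\qquad u_j\triangleq p_j+r_j=v(j)+R_j(\lambda,v).$$
The payoffs sum to zero. When $\lambda=\mathbf 1$, we obtain the *unconstrained allocation* $r_j=V$, $p_j=n\varphi_j(v)-V$. The following facts are standard for clearing problems [6]. App. A includes a proof.

**Lemma 2.1.** *There is a coordinatewise greatest feasible vector $\lambda$, and every LP solution gives the same rewards as $\lambda$. This vector is nondecreasing in the budgets and has a coordinate equal to $1$. If $b_j\ge c_j$, then $\lambda_j=1$. If $\lambda_j<1$, then $p_j=-b_j$.*

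We always use this $\lambda$. In particular, symmetric parties with equal budgets receive equal rewards.

**Withholding.** When party $i$ withholds data, $v$ is replaced by a value function $v'$ such that
$$v'(C)\le v(C)\ \text{ for all }C,\qquad v'(C)=v(C)\ \text{ if }i\notin C.$$
The budgets are unchanged. An *instance* is a tuple $(v,v',b,i)$, and primes denote quantities computed from $v'$. The revenues of $i$ before and after withholding are
$$g\triangleq R_i(\lambda,v),\qquad g'\triangleq R_i(\lambda',v').$$
All constants in asymptotic notation are absolute.

## 3 Gain from Withholding Data

### 3.1 A Profitable Withholding

Let $e_T(C)$ be $1$ if $T\subseteq C$ and $0$ otherwise. Partition $N$ into party $i$, a set $A$ of $m$ rich parties, and a set $B$ of $k$ poor parties, where $1\le m\le k$ and $k\ge2$. Members of $A$ have budget $1$, and all other budgets are $0$. Let
$$a\triangleq\frac m{m+k},\qquad \eta\triangleq1-a,\qquad \omega\triangleq\max\{e_B,e_{A\cup i}\},$$
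$$v=a\,e_i+\eta\,\omega,\qquad v'=a\,e_i+\eta\,e_B.\tag{3}$$

There is a small task that only $i$ can solve. There is also a large task, which can be learned from the data of $B$, or from the data of $A$ together with one record of $i$. If $i$ supplies that record, the rich parties mostly pay one another, and the poor parties earn too little to buy much from $i$. If $i$ withholds it, the rich parties pay the poor parties, who spend this income on the small task.

**Lemma 3.1.** *In instance (3), $V=v'(N)=1$ and $c=\eta$. The unconstrained allocation of $v'$ is affordable, and*
$$g'=m,\qquad g\le\eta+ma(1+2a),\qquad \lambda(B)\le2(m+1)a.$$

The proof is in App. B. For $m\approx\sqrt n$, withholding one record raises the total reward of $i$ from at most about $2$ to about $\sqrt n$.

### 3.2 Tight Bounds

The following inequality, proved in App. C, gives the upper bounds in both Theorem 3.3 and Theorem 4.1. We write $z^+\triangleq\max\{z,0\}$.

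**Lemma 3.2.** *Consider any instance with $y\triangleq g'-7V>0$, and let $\kappa\triangleq|\lambda|/|\lambda'|$. There is a positive number $h\ge c$ such that*
$$g\ge h\,(1-8\sqrt\kappa)^++\kappa y,\qquad \kappa\ge\frac1n\max\Big\{1,\frac yh,\frac yV\Big\}.\tag{4}$$

Here $h$ is the average honest revenue of the parties with $\lambda_j=1$. A large relative gain requires a large expansion of trade, i.e., a small $\kappa$. In that case, most of the honest revenue of these parties must come from the withheld data. But party $i$ earns at least as much from that data as any of them, which gives the first term of (4).

**Theorem 3.3.** *Every instance satisfies*
$$u_i'\le\Big(\frac{\sqrt n}2+O(n^{1/4})\Big)u_i+7V\qquad\text{and}\qquad u_i'-u_i\le\Big(\frac n4+7\Big)V.$$
*Both leading constants are optimal. For every $n\ge9$:*

*(a) There is an instance with $v'(N)=V=1$, $u_i\le2+O(n^{-1/2})$, and $u_i'\ge\sqrt n-1$.*

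*(b) There is an instance with equal budgets, $V=1$, and $u_i'-u_i\ge n/4-\sqrt n-1$.*

The proof is in App. D.

*Remark* 3.4. Withholding can also destroy nearly all of the model's value. For $n\ge25$, App. D gives an instance with equal budgets in which $u_i'>u_i$ and $v'(N)=2V/n$.

These examples rely on complementarity between datasets. The next result, proved in App. E, shows that this is necessary for a large gain.

**Proposition 3.5.** *Suppose that $\Delta_v(j|C)\le\Delta_{v'}(j|C)$ for all $j\ne i$ and all $C$. This holds when the model's value is a monotone submodular function of the training records. Then $p_i'\le p_i$, and hence $u_i'\le u_i+V$.*

## 4 Phase Transition at the Break-Even Point

Recall that $c$ is the lowest price at which any party can buy the best model. We call $g=c$ the *break-even point*. If all singletons have value zero, it is the point at which the revenue of $i$ exactly pays for the best model.

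For $-1\le s\le1$, define the worst-case revenue after withholding as
$$G_n(s)\triangleq\sup\big\{g'/c\ :\ \text{instances with $n$ parties},\ c\ge V/2>0,\ g\le(1+s)c\big\}.$$
The condition $c\ge V/2$ says that no party attains more than half of the total value alone. On these instances, $g'/c$ and the gain $(u_i'-u_i)/c$ differ by at most $3$.

**Theorem 4.1.** *For all sufficiently large $n$,*
$$G_n(s)=\begin{cases}\Theta(1/|s|)&\text{if }-1/150\le s\le-n^{-1/3},\\[2pt] \Theta(n^{1/3})&\text{if }|s|\le n^{-1/3},\\[2pt] \Theta(\sqrt{ns})&\text{if }n^{-1/3}\le s\le1.\end{cases}$$
*In the last regime, $\sqrt{ns}-O(1)\le G_n(s)\le\sqrt{ns}+O(n^{1/3})$.*

The proof is in App. F. A party whose revenue falls short of break-even by a fixed percentage can therefore extract only a bounded multiple of $V$, however many parties there are. A fixed percentage above break-even permits a gain of order $\sqrt n\,V$.

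Instance (3) settles the last regime. The other 2 need an additional task, for which rich parties pay one another a share of about $1/m$, while poor parties pay them a share of only $O(1/m^2)$. The first share keeps the honest revenue of $i$ below break-even. The second is small enough that, after withholding, $m^3$ poor parties can still afford the best model. This is the source of the exponent $1/3$.

*Remark* 4.2. The upper bounds need only $c>0$. If $g\le(1+s)c$, then
$$g'\le7V+\frac{16c}{|s|}\quad(s<0),\qquad g'\le7V+\big(\sqrt{ns}+O(n^{1/3})\big)c\quad(0\le s\le1).\tag{5}$$

## 5 Other Allocation Schemes

A *scheme* assigns model rewards $\hat r$ and payoffs $\hat p$ to every $(v,b)$. Let $\hat u\triangleq\hat r+\hat p$. Symbols without hats continue to refer to the LP scheme. We consider the following properties, none of which requires linearity or pairwise flows.

**Admissibility.** The payoffs sum to zero. For all $j$, we have $\hat p_j\ge-b_j$, $v(j)\le\hat r_j\le V$, and $\hat u_j\ge v(j)$. The scheme returns the unconstrained allocation whenever every party can afford it.

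**Withholding-proofness.** In every instance, $\hat u_i(v',b)\le\hat u_i(v,b)$.

**Budget truthfulness.** Lowering $b_j$ alone never raises $\hat u_j$.

**Model guarantee $\gamma$.** For all $(v,b)$ and $j$, we have $\hat r_j\ge\gamma r_j$.

By Lemma 2.1, the LP scheme is admissible and budget truthful. It has model guarantee $1$ by definition. No scheme with these properties does better on the example in Theorem 3.3(a).

**Theorem 5.1.** *Let $n\ge9$. For every admissible, budget truthful scheme with model guarantee $1$, there is an instance with $V=1$ and*
$$\hat u_i(v,b)\le2+O(n^{-1/2}),\qquad \hat u_i(v',b)\ge\sqrt n-1.$$

The proof is in App. G. Together with Theorem 3.3, it shows that $(1/2+o(1))\sqrt n$ is the optimal factor in this class, allowing an additive $O(V)$ term.

To remove the incentive to withhold, one of the other properties has to be given up.

**Theorem 5.2.** *Any 2 of withholding-proofness, budget truthfulness, and model guarantee $1$ are satisfied by some admissible scheme. For $n\ge3$ and any $\gamma>0$, no admissible scheme is withholding-proof, is budget truthful, and has model guarantee $\gamma$.*

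The proof is in App. H. The 2 withholding-proof schemes there adapt the constrained equal losses rule for bankruptcy problems (see [2]).

## 6 Conclusion

Budgets create an incentive to withhold data that is absent from the unconstrained Shapley-fair allocation. For one withholding party, we have found its worst-case size up to lower-order terms and located a phase transition at the break-even point. Other admissible, budget truthful schemes with equally good models cannot improve the leading constant.

The results are worst-case and asymptotic, and the constants in Theorem 4.1 are not optimized. We have not determined whether the additive $7V$ can be removed from the multiplicative bound of Theorem 3.3. Joint withholding by several parties also remains open.

## A Proof of Lemma 2.1

The feasible set is compact and contains $\mathbf0$. Since flows are nonnegative, it is closed under coordinatewise maxima. Hence it has a greatest element $\lambda$, which is nondecreasing in $b$. An LP solution can differ from $\lambda$ only where $c_j=0$, and such a party has no outgoing flow.

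Raising $x_j$ can violate only the constraint of party $j$. This gives the last 2 claims. It also follows that
$$p_j=\max\{-b_j,\ R_j(\lambda,v)-c_j\}.\tag{6}$$

Finally, regard the flows as the rates of a finite continuous-time Markov chain. A stationary distribution $\pi$ satisfies $R_j(\pi,v)=\pi_jc_j$ for all $j$. If every $\lambda_j<1$, then $\lambda+\delta\pi$ is feasible for small $\delta>0$, a contradiction. ∎

## B Proof of Lemma 3.1

The only singleton with positive value is $v(i)=a$, so $c=\eta$. Under $v'$, the unconstrained payoffs are $-1$ on $A$, $n\eta/k-1=1/(n-1)$ on $B$, and $na-1>0$ for $i$. They are affordable, so $\lambda'=\mathbf1$ and $g'=(n-1)a=m$.

Next, we compute the flows of $\omega$. In any order, $A\cup i$ is completed before $B$ exactly when the last party belongs to $B$. Let $\eta_1\triangleq(k-1)/(m+k)$. By symmetry:

- A member of $A\cup i$ pays $\eta/m$ to each other member of $A\cup i$, and a total of $a$ to $B$.
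- A member of $B$ pays $\eta_1/(m+1)$ to each member of $A\cup i$.

Sum the budget constraints of $B$ under $v$. The flows within $B$ cancel, leaving
$$\lambda(B)(a+\eta\eta_1)\le(m+1)\eta a.$$
Since $\eta_1\ge\eta/2$, we have $a+\eta\eta_1\ge(1+a^2)/2\ge1/2$. This gives the bound on $\lambda(B)$. Moreover,
$$\begin{aligned}g&\le m\Big(a+\frac{\eta^2}m\Big)+\lambda(B)\Big(a+\frac{\eta\eta_1}{m+1}\Big)\\&\le ma+\eta^2+\eta a\Big(1+\frac{ma}{a+\eta\eta_1}\Big)\le\eta+ma(1+2a).\qquad∎\end{aligned}$$

## C Proof of Lemma 3.2

### C.1 Bounds on Revenues

Fix $j$. Let $C_t$ contain each party of $N\setminus j$ independently with probability $t$. Evaluating beta integrals gives Owen's formula [12] and its conditional version:
$$\varphi_j(v)=\int_0^1\mathbb E\,\Delta_v(j|C_t)\,dt,\qquad \varphi_{j|l}(v)=\int_0^1\mathbb E\,\Delta_v(j|C_t\cup l)\,dt.\tag{7}$$
With $D_t\triangleq C_t\setminus l$, it follows that
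$$\varphi_{j|l}(v)-\varphi_j(v)=\int_0^1(1-t)\,\mathbb E\big[v(D_t\cup\{j,l\})-v(D_t\cup l)-v(D_t\cup j)+v(D_t)\big]dt.$$
The right side is symmetric in $j$ and $l$. Hence, for any set function $v$,
$$\varphi_{j|l}(v)-\varphi_{l|j}(v)=\varphi_j(v)-\varphi_l(v).\tag{8}$$
This is an analogue of Myerson's balanced contributions property [10].

**Lemma C.1.** *For every value function $v$ and $x\in[0,1]^N$,*
$$|x|\varphi_j(v)-V\ \le\ |x|\varphi_j(v)-\sum_lx_l\varphi_l(v)\ \le\ R_j(x,v)\ \le\ |x|\varphi_j(v)+c_j,\tag{9}$$
$$R_j(x,v)\le2|x|\varphi_j(v)+2\sqrt{eV|x|\varphi_j(v)}.\tag{10}$$

*Proof.* By (8),
$$R_j(x,v)=|x|\varphi_j(v)-\sum_lx_l\varphi_l(v)+\sum_{l\ne j}x_l\varphi_{l|j}(v).$$
The first sum lies in $[0,V]$ and the second in $[0,c_j]$. This proves (9).

By (7),
$$R_j(x,v)=\int_0^1t^{-1}\,\mathbb E\big[x(C_t)\,\Delta_v(j|C_t)\big]dt.$$
Fix $\delta>0$ and let $\beta\triangleq2|x|+\delta$. The event $x(C_t)\le\beta t$ contributes at most $\beta\varphi_j(v)$. Since $\Delta_v\le V$, its complement contributes at most
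$$V\int_0^1t^{-1}\sum_{l\ne j}x_l\Pr[l\in C_t,\ x(C_t)>\beta t]\,dt\le V|x|\int_0^1\Pr[1+x(C_t)>\beta t]\,dt.$$
We have $\mathbb E\,e^{x(C_t)}=\prod_{l\ne j}(1+t(e^{x_l}-1))\le e^{2t|x|}$. By Markov's inequality, the last probability is at most $e^{1-\delta t}$. Therefore
$$R_j(x,v)\le2|x|\varphi_j(v)+\delta\varphi_j(v)+eV|x|/\delta.$$
Taking the infimum over $\delta$ proves (10). ∎

**Lemma C.2.** *For every value function $v$ and $x,z\in[0,1]^N$ with $|x|=\kappa|z|$ and $\kappa\ge0$,*
$$R_j(x,v)\le2\kappa\big(R_j(z,v)+V\big)+2\sqrt{e\kappa c_j\big(R_j(z,v)+c_j\big)}.$$

*Proof.* Write $v=v_1+v_2$, where $v_1(C)\triangleq\min\{v(C),v(j)\}$ and $v_2(C)\triangleq(v(C)-v(j))^+$. Both are value functions, with $v_1(N)=v_1(j)=v(j)$ and $v_2(N)=c_j$. By (9),
$$R_j(x,v_1)\le|x|\varphi_j(v_1)\le\kappa\big(R_j(z,v_1)+v(j)\big),\qquad |x|\varphi_j(v_2)\le\kappa\big(R_j(z,v_2)+c_j\big).$$
Substitute the second bound into (10) for $v_2$, and add the first. The claim follows because revenues are nonnegative and linear in the value function. ∎

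### C.2 Revenue from the Withheld Data

Let $w\triangleq v-v'$. It is nonnegative and vanishes on coalitions without $i$, but need not be monotone. The first claim below is known; see [14] for a version in expectation.

**Lemma C.3.** *We have $\varphi_j(w)\le\varphi_i(w)$ for all $j$. For $x\in[0,1]^N$, we have $R_i(x,w)\ge0$, and $R_j(x,w)\le R_i(x,w)$ whenever $x_j=1$.*

*Proof.* By (1), there are positive weights $\mu_2,\dots,\mu_n$ such that
$$\varphi_{j|l}(w)=\sum_{T\supseteq\{j,l\}}\mu_{|T|}\big(w(T)-w(T\setminus j)\big)\le\sum_{T\supseteq\{i,j,l\}}\mu_{|T|}w(T),$$
with equality if $j=i$. Thus $\varphi_{i|l}(w)\ge0$. It also follows that $\varphi_{j|l}(w)\le\varphi_{i|l}(w)$ for distinct $i,j,l$, and that $\varphi_{j|i}(w)\le\varphi_{i|j}(w)$ for $j\ne i$. The latter and (8) give the first claim. If $j\ne i$ and $x_j=1$, then
$$R_j(x,w)\le x_i\varphi_{i|j}(w)+\sum_{l\notin\{i,j\}}x_l\varphi_{i|l}(w)\le R_i(x,w).\qquad∎$$

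### C.3 Combining the Bounds

Let $S\triangleq\{j:\lambda_j=1\}$, which is nonempty. Define
$$H\triangleq\sum_{j\in S}R_j(\lambda,v),\qquad h\triangleq H/|S|,\qquad \epsilon\triangleq R_i(\lambda,w).$$
Parties outside $S$ exhaust their budgets. Hence
$$H=b(N\setminus S)+\sum_{j\in S}c_j,\qquad h\ge c,\qquad H\le\sum_l\lambda_lc_l\le|\lambda|V.\tag{11}$$

**Money available after withholding.** We have $c_j'\le c_j$ for $j\ne i$, and $c_i'\le V$. In particular, $p_i'\ge g'-V>0$. Under $v'$, a party outside $S$ pays at most $b_j$, and a party in $S\setminus i$ pays at most $c_j$. Since payoffs sum to zero,
$$6V<g'-V\le\sum_l(p_l')^+\le H.\tag{12}$$
Thus $h>0$ and $H\ge y$. Now $|\lambda|\ge|S|=H/h$, $|\lambda|\ge H/V$, $|\lambda|\ge1$, and $|\lambda'|\le n$. Together these give the second inequality of (4).

We also have $p'(S)\le b(N\setminus S)$. Hence, by (11) and (12),
$$\max\Big\{\sum_{j\in S}c_j',\ \sum_{j\in S}R_j(\lambda',v')\Big\}\le b(N\setminus S)+\sum_{j\in S}c_j'\le H+V\le\frac76H.\tag{13}$$

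**Honest revenue from the withheld data.** Suppose first that $\kappa\le1$. Apply Lemma C.2 to $v'$ with $x=\lambda$ and $z=\lambda'$, and sum over $S$. The Cauchy–Schwarz inequality and (13) give
$$\sum_{j\in S}R_j(\lambda,v')\le2\kappa|S|V+\frac73\kappa H+\frac73\sqrt{2e\kappa}\,H\le2\kappa|S|V+8\sqrt\kappa\,H.$$
By Lemma C.3, $H\le|S|\epsilon+\sum_{j\in S}R_j(\lambda,v')$. Since $\epsilon\ge0$, we obtain
$$\epsilon\ge h(1-8\sqrt\kappa)^+-2\kappa V.\tag{14}$$
For $\kappa>1$, (14) holds trivially.

**Honest revenue from the remaining data.** By (9), $|\lambda'|\varphi_i(v')\ge g'-V$. Also, for every $l$,
$$|\lambda'|\varphi_l(v')\le R_l(\lambda',v')+V\le p_l'+2V.$$
Multiplying by $\lambda_l$, summing, and using (11) and (12), we get
$$\sum_l\lambda_l\varphi_l(v')\le\frac{H+2|\lambda|V}{|\lambda'|}\le3\kappa V.$$
The middle inequality of (9) then gives $R_i(\lambda,v')\ge\kappa(g'-4V)$. Adding (14),
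$$g=\epsilon+R_i(\lambda,v')\ge h(1-8\sqrt\kappa)^++\kappa(g'-6V),$$
which implies the first inequality of (4). ∎

## D Proof of Theorem 3.3 and Remark 3.4

**Upper bounds.** Since $v'(i)\le v(i)$, it suffices to prove both bounds with $g,g'$ in place of $u_i,u_i'$, taking the multiplicative factor to be at least $1$. We may assume $y=g'-7V>0$.

By (4), $y\le ng$, which handles bounded $n$. Let $n\ge24^4$. If $\kappa\ge2/\sqrt n$, then $y\le g\sqrt n/2$. Otherwise $8\sqrt\kappa\le12n^{-1/4}\le1/2$, and
$$g\ge(1-12n^{-1/4})h+\frac{y^2}{nh}\ge2y\sqrt{\frac{1-12n^{-1/4}}n}.$$
This proves the multiplicative bound. Next, (4) gives $g\ge y^2/(nV)$. Hence $y\le\sqrt{nVg}\le g+nV/4$, which proves the additive bound.

**Part (a).** Use instance (3) with $m=\lfloor\sqrt{n-1}\rfloor$ and $k=n-1-m$. Then $ma\le1$, and Lemma 3.1 gives
$$u_i=a+g\le2+2a,\qquad u_i'=a+m\ge\sqrt n-1.$$

**Part (b) and Remark 3.4.** Fix $\alpha\in(0,1)$ and $A\subseteq N\setminus i$ with $|A|=m=\lfloor\sqrt n\rfloor$. Give every party budget $\alpha$, and let
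$$v=\alpha e_i+(1-\alpha)e_{A\cup i},\qquad v'=\alpha e_i.$$
Then $\lambda'=\mathbf1$ and $u_i'=n\alpha$. Under $v$, a party outside $A\cup i$ has no revenue, so its coordinate of $\lambda$ is at most $\alpha$. Therefore
$$u_i\le\alpha+m\Big(\alpha+\frac{1-\alpha}m\Big)+n\alpha\Big(\alpha+\frac1{m+1}\Big)\le1+n\alpha^2+2\alpha\sqrt n.$$
Taking $\alpha=1/2$ proves (b). Taking $\alpha=2/n$ with $n\ge25$ gives $u_i<2=u_i'$, which proves Remark 3.4. ∎

## E Proof of Proposition 3.5

If $\lambda_i'<1$, then $p_i'=-b_i\le p_i$. So assume $\lambda_i'=1$.

The hypothesis gives $R_j(x,v)\le R_j(x,v')$ for all $j\ne i$ and $x\ge0$. We claim that $x\triangleq\max\{\lambda,\lambda'\}$ is feasible for $v'$. If $x_j=\lambda_j'$, the constraint of $j$ holds because $x\ge\lambda'$. Otherwise $j\ne i$ and
$$x_jc_j'\le\lambda_jc_j\le b_j+R_j(\lambda,v)\le b_j+R_j(x,v').$$
Hence $\lambda\le\lambda'$. By (6), $p_j\le p_j'$ for every $j\ne i$. Since payoffs sum to zero, $p_i'\le p_i$. Finally, $r_i'-r_i\le V$. ∎

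## F Proof of Theorem 4.1 and Remark 4.2

### F.1 Upper Bounds

Scale values and budgets so that $c=1$, and assume $y>0$. Then $h\ge1$ in Lemma 3.2.

If $s<0$, then
$$1+s\ge1-8\sqrt\kappa+\kappa y\ge1-16/y,$$
so $y\le16/|s|$.

Now let $0\le s\le1$. We may assume $y\ge\max\{1152,\ 8n^{1/3},\ \sqrt{ns}\}$, since otherwise (5) already holds. From $\kappa y\le2$ we get $8\sqrt\kappa\le1/3$, and then (4) gives $h\le3$.

The function $t\mapsto ty-8h\sqrt t$ is increasing for $t\ge16h^2/y^2$. Since $y^3\ge512n\ge16nh^3$, this range contains $y/(nh)$. We may therefore replace $\kappa$ by its lower bound $y/(nh)$:
$$1+s\ge h-8\sqrt{hy/n}+\frac{y^2}{nh}.$$
Note that $h(1+s-h)-s=(h-1)(s-h)\le0$ and $8h^{3/2}\le42$. Multiplying by $nh$ gives $y^2\le ns+42\sqrt{ny}$. Hence
$$y-\sqrt{ns}\le\frac{y^2-ns}y\le42\sqrt{n/y}\le15n^{1/3}.$$

This proves (5). The upper bounds of Theorem 4.1 follow because $V\le2c$ and $G_n$ is nondecreasing.

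### F.2 Lower Bound above the Critical Window

Use instance (3) with $m\le\sqrt n$ and $k=n-1-m$. Here $c=\eta\ge V/2$ and $g'/c\ge m$. By Lemma 3.1,
$$\frac gc-1\le\frac{m^2}k(1+2a)=\frac{m^2}n\big(1+O(m/n)\big)\le\frac{(m+K)^2}n$$
for an absolute constant $K$. Take $m=\lfloor\sqrt{ns}-K\rfloor$, which is positive when $s\ge n^{-1/3}$ and $n$ is large. This gives $G_n(s)\ge\sqrt{ns}-O(1)$.

### F.3 Lower Bound in and below the Critical Window

**Lemma F.1.** *If $m\ge30$ is an integer and $n\ge m^3+m+1$, then $G_n\big(-1/(5m)\big)\ge m/24$.*

*Proof.* A dummy party with zero budget has no revenue and buys nothing. Adding one changes neither $c$ nor the flows among the other parties. So we may assume $n=m^3+m+1$.

Use $A,B,\omega,a,\eta,\eta_1$ from Sec. 3.1 and App. B, with $k=m^3$. Let
$$\alpha\triangleq\frac1{12m^2},\qquad \chi(C)\triangleq\mathbb 1\big[\,|C\cap A|\ge2\ \text{ or }\ |C\cap B|\ge m\,\big],$$
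$$v=\alpha e_i+\omega+\chi,\qquad v'=\alpha e_i+e_B+\chi.$$
Then $V=2+\alpha$ and $c=c_i=2$. Members of $A$ have budget $V$, and all other budgets are $0$.

**Flows of $\chi$.** Party $i$ receives nothing from $\chi$. Let $\sigma$ be the total flow of $\chi$ from a member of $A$ to the rest of $A$. In an order starting in $A$, the party that raises $\chi$ to $1$ lies in $B$ exactly when the next $m$ members of $A\cup B$ all lie in $B$. Thus
$$1-\sigma\le\Big(1+\frac{m-1}k\Big)^{-m}\le\frac1{1+(m-1)/m^2},\qquad\text{so}\qquad\sigma\ge\frac1{m+3}.$$
In an order starting in $B$, that party lies in $A$ only if at least 2 of the next $m$ members of $A\cup B$ lie in $A$. By a union bound, the total flow of $\chi$ from a member of $B$ to $A$ is at most $\binom m2(m/k)^2\le1/(2m^2)$.

**Revenue after withholding.** Let $x$ equal $1$ on $A\cup B$ and $0$ at $i$. Under $v'$, the total flow out of $B$ is at most $k(\alpha+1/(2m^2))=7m/12$. The flow into $B$ through $e_B$ alone is $m$. By symmetry, every member of $B$ meets its budget, and so do $i$ and the members of $A$. Hence $\lambda'\ge x$ and
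$$g'\ge k\alpha=m/12.$$

**Honest revenue.** We show that $g\le2-2/(5m)$. We may assume $g\ge3/2$, so that $\lambda_i=\min\{1,g/2\}\ge3/4$. Also, $\lambda=1$ on $A$.

Summing the budget constraints of $B$ gives $\lambda(B)\eta_1\le(m+1)(1+a)$. For $m\ge30$, this implies $\lambda(B)\le2m$. Therefore
$$R_i(\lambda,\alpha e_i)\le3m\alpha=\frac1{4m}.$$

Payoffs outside $A$ are nonnegative, so some $j\in A$ has $R_j(\lambda,v)\le V$. By symmetry within $A$, we have $R_j(\lambda,\chi)\ge\sigma$. Hence $R_j(\lambda,\omega)\le2+\alpha-\sigma$. The flows in App. B give
$$R_i(\lambda,\omega)-R_j(\lambda,\omega)=(1-\lambda_i)\frac\eta m\le\frac1{4m}.$$
Combining these bounds, for $m\ge30$,
$$g\le2+\frac1{12m^2}-\frac1{m+3}+\frac1{2m}\le2-\frac2{5m}.\qquad∎$$

For $-1/150\le s\le-n^{-1/3}$, apply Lemma F.1 with $m=\lfloor1/(5|s|)\rfloor$. Here $30\le m\le n^{1/3}/5$ and $-1/(5m)\le s$, so $G_n(s)=\Omega(1/|s|)$. For $|s|\le n^{-1/3}$, monotonicity gives $G_n(s)\ge G_n(-n^{-1/3})=\Omega(n^{1/3})$. This completes the proof of Theorem 4.1. ∎

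## G Proof of Theorem 5.1

Use instance (3) with $m=\lfloor\sqrt{n-1}\rfloor$ and $k=n-1-m$. The unconstrained allocation of $v'$ is affordable, so admissibility gives $\hat u_i(v',b)=m+a\ge\sqrt n-1$.

We first describe the LP allocation at $(v,b)$. By Lemma 3.1, $\lambda(B)\le4<k$. By symmetry, every member of $B$ has $\lambda_j<1$, and hence payoff $0$. Members of $A$ have $\lambda_j=1$, so $g\ge ma+\eta^2\ge\eta=c_i$, which forces $\lambda_i=1$. Consequently,
$$u(A\cup i)=m+1.$$
Also, $p_j\le0$ for every $j\in A$, by symmetry and because $p_i\ge0$.

Fix $j\in A$, and let $\tilde b$ be $b$ with $b_j$ lowered to $-p_j$. The vector $\lambda$ remains feasible, so it remains the greatest feasible vector. The model guarantee gives $\hat r_j(v,\tilde b)=1$, and the budget constraint gives $\hat p_j(v,\tilde b)\ge p_j$. By budget truthfulness,
$$\hat u_j(v,b)\ge\hat u_j(v,\tilde b)\ge1+p_j=u_j.$$

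Members of $B$ cannot pay, so $\sum_{j\in A\cup i}\hat u_j(v,b)\le m+1$. Therefore $\hat u_i(v,b)\le u_i\le2+2a$. ∎

## H Proof of Theorem 5.2

### H.1 Impossibility

Let $i=1$ and
$$v=(n-1)e_1+\max\{e_3,e_{\{1,2\}}\},\qquad v'=(n-1)e_1+e_3.$$
Then $V=n$. Parties $1$ and $3$ have budget $0$, and every other party has budget $n$. Consider an admissible scheme that is withholding-proof and budget truthful.

The unconstrained allocation of $v'$ is affordable and gives party $1$ a total reward of $n(n-1)$. Hence $\hat u_1(v,b)\ge n(n-1)$. Party $3$ cannot pay, so $\sum_{j\ne3}\hat u_j(v,b)\le n(n-1)$. Since total rewards are nonnegative, $\hat u_2(v,b)=0$.

Now lower $b_2$ to $0$. By budget truthfulness, $\hat u_2$ is still $0$. As $\hat p_2\ge0$, we get $\hat r_2=0$.

On the other hand, $(c_1,c_2,c_3)=(1,n,n-1)$, and the nonzero flows of $v$ among these 3 parties are
$$\varphi_{2|1}=\varphi_{3|1}=\varphi_{3|2}=\tfrac12,\qquad\varphi_{1|2}=n-\tfrac12,\qquad\varphi_{1|3}=n-1.$$
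The vector
$$x=\Big(1,\ \frac1{2n},\ \frac{2n+1}{4n(n-1)},\ 0,\dots,0\Big)$$
gives every party payoff $0$, so it is feasible for all budgets. Thus the LP scheme gives $r_2\ge1/2$, and no positive model guarantee holds.

### H.2 Schemes with Two of the Properties

The LP scheme is budget truthful and has model guarantee $1$. It remains to treat the other 2 pairs.

**Withholding-proofness and budget truthfulness.** For $\theta\ge0$, define
$$t_j(\theta)\triangleq\max\{v(j),\ n\varphi_j(v)-\theta\},\qquad P(\theta)\triangleq\sum_j\max\{-b_j,\ t_j(\theta)-V\}.$$
By (2), $t_j(0)=n\varphi_j(v)$, so $P(0)\ge0$. The function $P$ is continuous, nonincreasing, and eventually nonpositive. Let $\theta^*$ be its least zero, write $t_j=t_j(\theta^*)$, and set
$$\hat p_j=\max\{-b_j,\ t_j-V\},\qquad \hat r_j=\min\{V,\ t_j+b_j\}.\tag{15}$$
Then $\hat u_j=t_j$. If the unconstrained allocation is affordable, then $\theta^*=0$, so the scheme is admissible. Lowering a budget weakly raises $P$, and hence $\theta^*$. So the scheme is budget truthful.

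Let $\theta'$ and $t_j'$ be the values of $\theta^*$ and $t_j$ after $i$ withholds. If $t_i'\le v(i)$, then $t_i'\le t_i$. Otherwise $t_i'=n\varphi_i(v')-\theta'$. In that case, put $\theta\triangleq\theta'+n\varphi_i(v-v')\ge0$. Then $t_i(\theta)=t_i'$, and Lemma C.3 gives $t_j(\theta)\le t_j'$ for $j\ne i$. Since $V\ge v'(N)$, we have $P(\theta)\le0$. Hence $\theta^*\le\theta$ and $t_i\ge t_i'$.

**Withholding-proofness and model guarantee $1$.** Keep the payoffs in (15), and raise the model rewards to
$$\hat r_j=\min\{V,\ n\varphi_j(v)+b_j\}.$$
The scheme remains admissible. The LP scheme satisfies $r_j=u_j-p_j\le n\varphi_j(v)+b_j$ and $r_j\le V$, so the model guarantee holds. Considering the cases $t_j\ge V-b_j$ and $t_j<V-b_j$ separately gives
$$\hat u_j=\max\big\{t_j,\ \min\{V-b_j,\ n\varphi_j(v)\}\big\}.$$
Withholding by party $j$ raises none of $t_j$, $V$, and $\varphi_j(v)$. Hence the scheme is withholding-proof. ∎
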